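# Shared-Metric State Projection for Computationally Efficient Byzantine-Resilient Collaborative Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online convex optimization by $N$ workers who share their feedback, although their losses may differ and any number of them may be Byzantine. Every subset of honest workers must compete with its own best model in a convex set of dimension $d$. A regret that is additive in $N$ and $d$ under the square root is known to be attainable in time exponential in $d$. Christiano (2016) asked for tractable algorithms, both for convex optimization and for $k$ parallel problems with $M$ experts each. We give a deterministic algorithm in which the server projects the accumulated state of the active worker onto a cone, in a metric formed by the states of the other workers. A slot costs one projection and $\mathcal O(d^2)$ further operations. Over $T$ slots, the regret of every honest subset is $\mathcal O(\sqrt{T(N+d\ln(d+1))})$, which is minimax optimal up to the logarithm. The same algorithm competes with personalized models in any low-dimensional affine subspace. For parallel expert problems its regret is $\mathcal O(\sqrt{T(N+kM)})$. Under a hypothesis on refuting random constraint satisfaction problems, we show that no polynomial-time learner improves the term $kM$ in order, although exponential time reduces it to $k\ln M$.

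## I. Introduction

Online services learn from the feedback of many users, whom we call workers. If the feedback is pooled, the cost of learning a $d$-dimensional model is paid once instead of once per worker. Pooling also exposes each worker to others who have different objectives or who lie. Robust collaborative learning [1], [2] therefore asks that every subset of honest workers perform almost as well as the best single model for that subset. The subset is unknown to the algorithm and may be a minority.

For a finite class of experts, Christiano [2] attains regret $\mathcal O(\sqrt{T(N+\ln|\mathcal X|)})$ for all subsets by keeping a weight for every pair of an expert and a worker. Applied to a net of a convex set, this gives $\mathcal O(\sqrt{T(N+d\ln T)})$ in time exponential in $d$. Independent learners are tractable, but their guarantee on a general convex set is of order $\sqrt{TNd}$. The first two open questions of [2] concern this gap:

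1. *Parallel expert problems.* If the same workers use $k$ services with $M$ experts each, can the cost $N$ of learning whom to trust be paid once for all services, without spending time exponential in $k$?
2. *Online convex optimization.* Is there a tractable robust collaborative algorithm for general convex sets?

The difficulty is that the regret is bilinear in the unknown subset and the unknown model, and there are exponentially many of each. We avoid searching over either. The server keeps one vector per worker that dominates the regret of that worker against all models. It also maintains one matrix inequality that bounds all these vectors together. The slack in this inequality defines the metric in which the next state is projected. A determinant argument shows that each worker can enlarge the bound only by the logarithm of its number of slots, whatever it reports.

### A. Related Works

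*Collaboration without an honest majority.* Awerbuch and Kleinberg [1] study adversarial bandits with coalitions of like-minded users, and Vial et al. [3] study stochastic bandits with malicious recommendations. Like [2], these methods enumerate the actions. Charikar et al. [4] give tractable algorithms for offline stochastic optimization with a minority of genuine data, under a spectral condition on the gradients. General methods for regret on subsequences either enumerate the subsequences [5], of which there are $2^N$ here, or call an oracle that optimizes jointly over groups and models [6].

*Online matrix prediction.* Spectral regularizers couple the tasks in online multitask learning [7], and semidefinite relaxations give tractable online matrix prediction [8]. Christiano [9] used a log-determinant regularizer for online local learning and applied it to reputation systems [10]. Awasthi et al. [11] obtained the square-root dependence on the number of labels, with a matching conditional lower bound. Treating workers and services as items with $M$ labels in [11] leads to a bound of order $\sqrt{T(N+k)M}$ for parallel expert problems, with a semidefinite program in each slot. This route multiplies $N$ by $M$ and does not cover general convex sets. Their lower bound concerns a different prediction task. Ours follows the approach of Daniely et al. [12], who derive hardness of improper learning from hardness of refuting random formulas.

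*Projected states and adaptive metrics.* Lifting a decision set to a cone is due to Abernethy et al. [13]. The conic Blackwell algorithm [14] projects the accumulated regret vector of a single learner onto this cone in the Euclidean metric. Dong [15] has the server project the accumulated state of each worker, rather than each increment, onto a fixed ball to limit Byzantine influence. We also project accumulated states, but in a metric that couples the workers. Our rank-one correction of the metric is the LogDet projection used in metric learning [16], and our potential is a spectral barrier in the spirit of [17].

### B. Our Contributions

- We propose shared-metric state projection (SMSP), which answers the second question. It is deterministic, tolerates adaptive adversaries, and has a cost per slot that does not depend on $N$. Its regret is $\mathcal O(\sqrt{T(N+d\ln(d+1))})$ on every convex body. To our knowledge, it is the first tractable algorithm whose bound is additive in $N$ and $d$ on general convex sets.
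- Without any change, SMSP competes with personalized models in an unknown affine subspace of dimension $s-1$, at the cost of a factor $\sqrt s$. On the cube its regret is $\mathcal O(\sqrt{sT(N+d)})$, and we prove a matching lower bound.
- For the first question, SMSP attains $\mathcal O(\sqrt{T(N+kM)})$, so the cost of trust can be shared across services efficiently. We prove, conditionally, that polynomial-time learners incur regret $\Omega(\sqrt{TkM})$ in a regime where exponential time attains $\mathcal O(\sqrt{Tk\ln M})$.

**Organization.** Section II defines the problem and Section III develops the algorithm. Section IV states the upper and lower bounds, and Section V concludes. All proofs are in the appendices.

## II. Problem Description and Preliminaries

### A. Collaborative Online Convex Optimization

A server interacts with workers $n=1,\dots,N$. The models form a compact convex set $\mathcal X\subset\mathbb R^d$. In slot $t$, a worker $n_t$ becomes active and receives a model $x_t\in\mathcal X$. If the worker is honest, it incurs a convex loss $f_t(x_t)$ and reports a subgradient $g_t$ of $f_t$ at $x_t$.

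Let $T_n$ be the number of slots $t\le T$ with $n_t=n$. The regret of an honest worker $n$ against $x\in\mathcal X$ is
$$
\mathrm{Reg}_n(x):=\sum_{t\le T:\,n_t=n}\bigl[f_t(x_t)-f_t(x)\bigr]. \tag{1}
$$
The goal is to bound $\sum_{n\in H}\mathrm{Reg}_n(x)$ for all sets $H$ of honest workers and all $x\in\mathcal X$. We write $T_H:=\sum_{n\in H}T_n$ and $[a]_+:=\max\{a,0\}$, and $\|\cdot\|$ is the Euclidean norm.

**Assumption 1 (Bounded range).** There are known constants $\rho,G>0$ such that $\|x\|\le\rho$ on $\mathcal X$ and every honest report $g$ satisfies
$$
\|g\|\le G,\qquad |\langle g,x-x'\rangle|\le1\quad\text{for all }x,x'\in\mathcal X. \tag{2}
$$

The second condition is the usual normalization. It holds if, in some norm, the Lipschitz constant of the loss times the diameter of $\mathcal X$ is at most one. The Euclidean constants enter our bounds only through
$$
\kappa:=1+\frac{4G^2\rho^2}{d+1},\qquad \Gamma:=2(d+1)\ln\kappa\le 8G^2\rho^2. \tag{3}
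$$

**Remark 1 (General convex bodies).** The regret and the second condition in (2) are affinely invariant. A convex body given by a separation oracle can be mapped affinely, in polynomial time, so that it contains the unit ball and $\rho=\mathcal O(d^{3/2})$ [18]. The second condition in (2) then implies the first with $G=1/2$. Hence we may always arrange that $\Gamma=\mathcal O(d\ln(d+1))$.

### B. Threat Model

Any number of workers may be Byzantine. A single adversary, who sees the entire state of the server, chooses the active worker, the honest losses and the Byzantine reports adaptively. The server knows only the identity of the active worker.

The server replaces a missing report, or one that violates (2), by zero. This test takes at most two linear optimizations over $\mathcal X$. Thus every accepted report $g_t$ satisfies (2). Since our algorithm is deterministic, the server can be replaced by the public bulletin board of [2], from which each worker recomputes the state.

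### C. Parallel Expert Problems

There are $k$ services with $M$ experts each. In slot $t$, worker $n_t$ uses a service $j_t$ and plays a distribution $p_t$ over its experts. It then observes $\ell_t\in[0,1]^M$ and incurs the loss $\langle\ell_t,p_t\rangle$. A comparator selects one expert for each service.

This is the special case in which $\mathcal X\subset\mathbb R^{kM}$ is a product of $k$ simplices and $g_t$ equals $\ell_t$ on block $j_t$ and zero elsewhere. Assumption 1 holds with $\rho^2=k$ and $G^2=M$.

## III. Shared-Metric State Projection

### A. Lifted States

We lift each model and each report to $\mathbb R^{d+1}$ by
$$
\tilde x:=(\rho,x),\qquad r_t:=\bigl(\langle g_t,x_t\rangle/\rho,\,-g_t\bigr). \tag{4}
$$
For all $x\in\mathcal X$, these vectors satisfy
$$
\langle r_t,\tilde x\rangle=\langle g_t,x_t-x\rangle\in[-1,1],\qquad \|r_t\|^2\le2G^2,\qquad\|\tilde x\|^2\le2\rho^2. \tag{5}
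$$
The set $\mathcal C:=\{a\tilde x: a\ge0,\ x\in\mathcal X\}$ is a closed convex cone.

For each worker $n$, the server stores a state $w_n\in\mathbb R^{d+1}$ and a counter $\lambda_n>0$. It also stores one symmetric matrix $A$. The initial values are $w_n=0$, $\lambda_n=\tau$ and $A=qI$, where $\tau>0$ is a parameter and $q:=2G^2/\kappa$.

### B. Projection and Metric Updates

Let $n=n_t$. The server removes the contribution of this worker from $A$ and projects its state:
$$
B_t=A+\frac{w_nw_n^\top}{\lambda_n},\qquad
z_t=\arg\min_{z\in\mathcal C}\Bigl\{\tfrac12z^\top B_tz-w_n^\top z\Bigr\}. \tag{6}
$$
In other words, $z_t$ is the projection of $B_t^{-1}w_n$ onto $\mathcal C$ in the norm defined by $B_t$.

The server sends the model $x_t$ for which $z_t$ is a nonnegative multiple of $\tilde x_t$. If $z_t=0$, it sends an arbitrary model. By (5), whatever the worker reports,
$$
\langle r_t,z_t\rangle=0. \tag{7}
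$$

If the report is long in the dual metric, the server stiffens the metric in that direction:
$$
b_t=r_t^\top B_t^{-1}r_t,\qquad
\mu_t=\begin{cases}\frac12-\frac1{b_t},&b_t>2,\\[2pt]0,&b_t\le2,\end{cases}\qquad
B_t^+=B_t+\mu_tr_tr_t^\top. \tag{8}
$$
Finally it performs, in this order, the updates
$$
w_n\leftarrow B_tz_t+r_t,\qquad\lambda_n\leftarrow\lambda_n+2,\qquad A\leftarrow B_t^+-\frac{w_nw_n^\top}{\lambda_n}. \tag{9}
$$

> **Algorithm 1: SMSP**
>
> 1. Set $A=qI$. Set $w_n=0$ and $\lambda_n=\tau$ for all $n$.
> 2. For $t=1,2,\dots$:
>    - Observe $n_t$, compute $B_t$ and $z_t$ by (6), and send $x_t$.
>    - Receive and test $g_t$, and form $r_t$ by (4).
>    - Compute $B_t^+$ by (8) and apply (9).

The workers help one another through the metric. When many states are aligned with the same $\tilde x$, the subtractions in (9) make the metric small along $\tilde x$. The matrix $B_t^{-1}$ then amplifies even a weak alignment of the active worker's own state with that direction.

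### C. Computational Cost

The matrix undergoes three rank-one changes in each slot, so it and its inverse can be updated in $\mathcal O(d^2)$ arithmetic operations. The remaining work is the test of the report and the convex quadratic program (6). The latter is a generalized projection of the kind used by the online Newton step [19]. The memory requirement is $\mathcal O(Nd+d^2)$ numbers. Remark 2 shows that an approximate solution of (6) is sufficient.

## IV. Regret Analysis

### A. Preliminary Results

Throughout, Assumption 1 holds. We write $w_{n,T}$, $\lambda_{n,T}=\tau+2T_n$ and $A_T$ for the values after slot $T$, and define
$$
Q_T:=qI+\sum_{t=1}^T\mu_tr_tr_t^\top,\qquad L_T:=\sum_{n=1}^N\ln\Bigl(1+\frac{2T_n}{\tau}\Bigr). \tag{10}
$$
Both sums include the Byzantine workers. By (6), (8) and (9), slot $t$ increases $A+\sum_nw_nw_n^\top/\lambda_n$ by exactly $\mu_tr_tr_t^\top$. Therefore,
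$$
A_T+\sum_{n=1}^N\frac{w_{n,T}w_{n,T}^\top}{\lambda_{n,T}}=Q_T. \tag{11}
$$

**Lemma 1 (One-step barrier inequality).** For every $t\ge1$, the matrices $B_t$ and $A_t$ are positive definite. With $n=n_t$,
$$
\lambda_{n,t}\det A_t\ge e^{2\mu_t}\,\lambda_{n,t-1}\det A_{t-1}. \tag{12}
$$

Lemma 1 shows that the algorithm is well defined and that no sequence of reports can exhaust the slack $A_t$ in (11). The orthogonality (7) is essential here, because it removes the first-order effect of a report on the determinant.

**Lemma 2 (States dominate regrets).** For every honest worker $n$ and every $x\in\mathcal X$, we have $\mathrm{Reg}_n(x)\le\langle w_{n,T},\tilde x\rangle$.

**Lemma 3 (Bounded growth of the metric).** For every $x\in\mathcal X$, we have $\tilde x^\top Q_T\tilde x\le L_T+\Gamma$.

The reason for Lemma 3 is that (12) grows exponentially in $\sum_t\mu_t$, whereas $\det Q_T$ grows only polynomially in this sum.

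### B. Main Results

We call a family of models *$s$-aligned* if it lies in an affine subspace of dimension at most $s-1$. A common model is $1$-aligned. A family with at most $s$ distinct members is $s$-aligned.

**Theorem 1.** Suppose Assumption 1 holds. For every $\tau>0$, every horizon $T$, every set $H$ of honest workers and every $s$-aligned family $\{x^{(n)}\}_{n\in H}\subset\mathcal X$, SMSP satisfies
$$
\sum_{n\in H}\frac{[\mathrm{Reg}_n(x^{(n)})]_+^2}{\tau+2T_n}\le s\,(L_T+\Gamma). \tag{13}
$$
In particular, the choice $\tau=T/N$ gives
$$
\sum_{n\in H}\mathrm{Reg}_n(x^{(n)})\le\sqrt{3sT\,(N\ln3+\Gamma)}. \tag{14}
$$
The choice $\tau=1$ gives, for all $T$ simultaneously,
$$
\sum_{n\in H}\mathrm{Reg}_n(x^{(n)})\le\sqrt{3sT_H\bigl(N\ln(1+2T/N)+\Gamma\bigr)}. \tag{15}
$$

The theorem holds on every sample path, and the algorithm does not know $H$, $s$ or the subspace. With $s=1$ and Remark 1, inequality (14) is the bound $\mathcal O(\sqrt{T(N+d\ln(d+1))})$ announced in Section I.

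Inequality (13) also controls how the regret is distributed. For a common model, at most $(L_T+\Gamma)/c^2$ honest workers have regret above $c\sqrt{\tau+2T_n}$. Inequality (15) shows that Byzantine workers gain little by flooding the server, since their slots appear only inside a logarithm.

**Corollary 1 (Parallel expert problems).** With $\tau=T/N$, the regret of every set of honest workers against every choice of one expert per service is at most $\sqrt{3T(N\ln3+8kM)}$.

For comparison, running the algorithm of [2] separately on each service gives $\mathcal O(\sqrt{Tk(N+\ln M)})$.

**Corollary 2 (Stochastic losses).** Let the workers be called cyclically, $S$ times each, and let $\tau=S$. Suppose each loss of honest worker $n$ is drawn, independently of the past, from a distribution with mean $F_n$. Let $\bar x_n$ be the average of the models sent to worker $n$. For every fixed nonempty honest set $H$ and every $x\in\mathcal X$,
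$$
\frac1{|H|}\sum_{n\in H}\mathbb E\bigl[F_n(\bar x_n)-F_n(x)\bigr]\le\sqrt{\frac{3(N\ln3+\Gamma)}{|H|\,S}}. \tag{16}
$$

If $|H|=\alpha N$ and $N\ge\Gamma$, the right-hand side is $\mathcal O(1/\sqrt{\alpha S})$. The number of samples that a worker needs is then independent of the dimension, in any geometry and for any honest fraction $\alpha$.

**Remark 2 (Inexact projections).** Suppose $z_t$ is any point of $\mathcal C$ such that $z_t^\top B_tz_t\le w_n^\top B_t^{-1}w_n$ and $\langle B_tz_t-w_n,\tilde x\rangle\ge-\varepsilon$ for all $x\in\mathcal X$. The proofs of Lemmas 1 and 3 are unchanged, and Lemma 2 loses an additive $\varepsilon T_n$. Hence (14) loses at most $\varepsilon T$.

To obtain such a point, take a point of $\mathcal C$ within $B_t$-distance $\delta$ of the exact projection. If the first condition fails, shrink the point toward the origin until it holds, which moves it by at most $\delta$. Since $B_t\preceq Q_{t-1}$, Lemma 3 and the Cauchy–Schwarz inequality give $\varepsilon\le2\delta\sqrt{L_T+\Gamma}$. Inverse-polynomial accuracy therefore suffices.

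### C. Lower Bounds

The first lower bound holds regardless of running time.

**Theorem 2.** Let $\mathcal X=[-1,1]^d$, $1\le s\le\min\{N,d\}$ and $T\ge s(N+d)$, and let all workers be honest. For every randomized algorithm, there are a fixed sequence of workers and linear losses satisfying (2) with $G=1/2$, a set $H$ and an $s$-aligned family such that
$$
\sum_{n\in H}\mathbb E\,\mathrm{Reg}_n(x^{(n)})\ge\tfrac1{12}\sqrt{sT(N+d)}. \tag{17}
$$

On this cube, (3) gives $\Gamma\le2d$. Thus (14) is optimal up to an absolute constant, jointly in $s$, $T$, $N$ and $d$.

For parallel expert problems, the algorithm of [2] with $M^k$ experts replaces the term $kM$ in Corollary 1 by $k\ln M$. We show that this difference is a price of efficiency, under the following assumption.

Let $M=2^m$, and put $c_y(a):=(-1)^{\langle a,y\rangle}$ for $a,y\in\mathbb F_2^m$. A *Hadamard instance* has $\nu$ variables and $k$ constraints. Constraint $j$ lists distinct variables $v_{j,a}$ and signs $\epsilon_{j,a}\in\{\pm1\}$, indexed by the $M-1$ nonzero vectors $a$. An assignment $\varphi\in\{\pm1\}^\nu$ satisfies constraint $j$ if, for some $y\in\mathbb F_2^m$,
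$$
\epsilon_{j,a}\,\varphi(v_{j,a})=c_y(a)\quad\text{for all }a\ne0. \tag{18}
$$
In a *random* instance, the tuples of variables and all signs are independent and uniform.

**Assumption 2 (Hardness of refutation).** For all fixed integers $m\ge2$ and $\Delta\ge1$, no randomized polynomial-time algorithm does both of the following for $k=\Delta\nu$ and all large $\nu$:

- accept, with probability at least $2/3$, every instance in which some assignment satisfies a fraction $15/16$ of the constraints;
- reject a random instance with probability at least $2/3$.

For uniform $y$, the signs $\{c_y(a)\}_{a\ne0}$ are uniform and pairwise independent. Assumption 2 is therefore a special case of the random constraint satisfaction hypothesis of Barak, Kindler and Steurer [20], stated for randomized algorithms. For $m=2$ it is the 3XOR form of Feige's hypothesis [21]. It is supported by sum-of-squares lower bounds of degree linear in $\nu$ [22]. We use it only in the next theorem.

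A learner for parallel expert problems may be randomized, knows $N,k,M,T$, and sees $(n_t,j_t)$ before it plays. We say that it *has regret $R$* if $\mathbb E\sum_{n\in H}\mathrm{Reg}_n(x)\le R$ for every fixed input sequence, every $H$ and every comparator $x$, when all workers are honest.

**Theorem 3.** Suppose Assumption 2 holds. Fix $M=2^m\ge4$ and an integer $\Delta\ge2^{23}$. Let $S(\nu)$ be a positive integer that is polynomially bounded and computable in time polynomial in $\nu$. Set
$$
N=2\nu,\qquad k=\Delta\nu,\qquad T=k(M-1)S(\nu).
$$
No learner with running time polynomial in $N$, $k$ and $T$ has regret $2^{-11}\sqrt{Tk(M-1)}$ for all large $\nu$.

Here $N\le k$, so Corollary 1 matches the lower bound up to an absolute constant, while exponential time attains $\mathcal O(\sqrt{Tk\ln M})$. In particular, under Assumption 2, no polynomial-time learner guarantees $\mathcal O(\sqrt{T(N+k\psi(M))})$ with $\psi(M)=o(M)$. The dimension in Theorem 1 therefore cannot, in general, be replaced efficiently by the logarithm of the number of vertices of $\mathcal X$.

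Since $M$ is fixed in Theorem 3, the theorem does not exclude bounds with additional factors logarithmic in $N$, $k$ or $T$. The reduction is polynomial in $M$, however, so it applies to any growing $M(\nu)$ for which refutation remains hard.

## V. Concluding Remarks

Projecting the state of each worker in a shared metric makes robust collaborative online convex optimization tractable. The regret is additive in the number of workers and the dimension under the square root, needs no honest majority, and is minimax optimal on the cube. For parallel expert problems, the method pays for trust once across all services. Under Assumption 2, its dependence on the number of experts is the best that a general polynomial-time guarantee can have.

Several questions remain. For small sets $H$, the exponential-time method of [2] can replace $N$ by roughly $|H|\ln(N/|H|)$, and we do not know whether this can be done efficiently. Our analysis does not give logarithmic regret for exp-concave losses and does not cover bandit feedback. It would also be valuable to derive Theorem 3 from a weaker assumption.

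## Appendix A: Proofs of Lemmas 1 and 2

### A. Proof of Lemma 1

We use induction on $t$, starting from $A_0=qI\succ0$. Let $w$, $\lambda$ and $A\succ0$ be the state, the counter of worker $n_t$ and the shared matrix before slot $t$. Let $w^+$, $\lambda^+$ and $A^+$ be their values after the slot. We drop the index $t$ elsewhere.

Since $B\succeq A\succ0$, problem (6) has a unique solution. As $\mathcal C$ is a convex cone, the optimality conditions are
$$
\langle Bz-w,y\rangle\ge0\quad\text{for all }y\in\mathcal C,\qquad\langle Bz-w,z\rangle=0. \tag{19}
$$
The equality and the Cauchy–Schwarz inequality give $z^\top Bz=w^\top z\le(w^\top B^{-1}w)^{1/2}(z^\top Bz)^{1/2}$. Hence
$$
z^\top Bz\le w^\top B^{-1}w. \tag{20}
$$

By (7), we have $B^+z=Bz$, and so $w^+=B^+z+r$. The Sherman–Morrison formula and (8) give
$$
r^\top(B^+)^{-1}r=\frac{b}{1+\mu b}=\min\{b,2\}.
$$
Using (7) again, and then (20), we obtain
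$$
(w^+)^\top(B^+)^{-1}w^+=z^\top Bz+2\langle r,z\rangle+r^\top(B^+)^{-1}r\le w^\top B^{-1}w+2. \tag{21}
$$

Define
$$
\sigma:=\lambda-w^\top B^{-1}w,\qquad\sigma^+:=\lambda^+-(w^+)^\top(B^+)^{-1}w^+.
$$
Since $\lambda^+=\lambda+2$, inequality (21) says that $\sigma^+\ge\sigma$. Apply the matrix determinant lemma to $A=B-ww^\top/\lambda$, to $A^+=B^+-w^+(w^+)^\top/\lambda^+$ and to $B^+=B+\mu rr^\top$. This gives
$$
\lambda\det A=\sigma\det B,\qquad\lambda^+\det A^+=\sigma^+\det B^+,\qquad\det B^+=(1+\mu b)\det B. \tag{22}
$$

The first identity shows that $\sigma>0$, and hence $\sigma^+>0$. Together with $B^+\succ0$, the Schur complement criterion gives $A^+\succ0$. Moreover, (22) yields
$$
\lambda^+\det A^+\ge(1+\mu b)\,\lambda\det A.
$$
If $b\le2$, then $\mu=0$ and (12) follows. If $b>2$, then $\ln(1+\mu b)=\ln(b/2)\ge1-2/b=2\mu$, and (12) follows as well. ∎

### B. Proof of Lemma 2

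Consider a slot of honest worker $n$. Taking $y=\tilde x$ in (19), and using (5) and convexity, we get
$$
\langle w^+-w,\tilde x\rangle=\langle B_tz_t-w,\tilde x\rangle+\langle r_t,\tilde x\rangle\ge\langle g_t,x_t-x\rangle\ge f_t(x_t)-f_t(x).
$$
The state of worker $n$ starts at zero and does not change in the slots of other workers. Summing over the slots of worker $n$ proves the lemma. ∎

## Appendix B: Proof of Lemma 3

Write $p:=d+1$ and $\bar\mu:=\sum_{t\le T}\mu_t$. Take logarithms in (12) and sum over $t$. The counters of each worker telescope, so
$$
2\bar\mu\le L_T+\ln\det A_T-p\ln q. \tag{23}
$$

By (11) and Lemma 1, we have $0\prec A_T\preceq Q_T$. By (5) and $2G^2=q\kappa$, we have $\operatorname{tr}Q_T\le q(p+\kappa\bar\mu)$. The arithmetic–geometric mean inequality for the eigenvalues of $Q_T$, together with $\kappa\ge1$, gives
$$
\ln\det A_T-p\ln q\le p\ln\Bigl(1+\frac{\kappa\bar\mu}p\Bigr)\le p\ln\kappa+p\ln\Bigl(1+\frac{\bar\mu}p\Bigr)\le p\ln\kappa+\bar\mu.
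$$
Substituting this into (23) yields $\bar\mu\le L_T+p\ln\kappa$.

For $x\in\mathcal X$, the bounds in (5) give $\tilde x^\top Q_T\tilde x\le2q\rho^2+\bar\mu$. Finally,
$$
2q\rho^2=\frac{4G^2\rho^2}{\kappa}=p\Bigl(1-\frac1\kappa\Bigr)\le p\ln\kappa.
$$
Therefore $\tilde x^\top Q_T\tilde x\le L_T+2p\ln\kappa=L_T+\Gamma$. ∎

## Appendix C: Proofs of Theorem 1 and Its Corollaries

### A. Proof of Theorem 1

We use the Kiefer–Wolfowitz theorem [23] in the following form. If finitely many vectors $u_n$ span a subspace of dimension at most $s$, then there is a probability vector $\pi$ such that $C:=\sum_n\pi_nu_nu_n^\top$ satisfies $u_nu_n^\top\preceq sC$ for every $n$.

Let $u_n:=(\rho,x^{(n)})$ for $n\in H$. Since the family is $s$-aligned, these vectors span a subspace of dimension at most $s$. Let $C$ be the corresponding matrix; for a common model $x$, it is simply $\tilde x\tilde x^\top$. Lemma 2 gives
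$$
[\mathrm{Reg}_n(x^{(n)})]_+^2\le\langle w_{n,T},u_n\rangle^2\le s\,w_{n,T}^\top Cw_{n,T}.
$$
Divide by $\lambda_{n,T}$ and sum over $H$. By (11) and $A_T\succ0$, we have $\sum_{n\in H}w_{n,T}w_{n,T}^\top/\lambda_{n,T}\preceq Q_T$. Thus
$$
\sum_{n\in H}\frac{[\mathrm{Reg}_n(x^{(n)})]_+^2}{\lambda_{n,T}}\le s\operatorname{tr}(CQ_T)=s\sum_{n\in H}\pi_nu_n^\top Q_Tu_n\le s(L_T+\Gamma),
$$
where the last step is Lemma 3. This proves (13).

The Cauchy–Schwarz inequality now gives
$$
\sum_{n\in H}\mathrm{Reg}_n(x^{(n)})\le\sqrt{s\,(\tau|H|+2T_H)(L_T+\Gamma)}. \tag{24}
$$
By concavity, $L_T\le N\ln(1+2T/(N\tau))$. For $\tau=T/N$, we have $L_T\le N\ln3$ and $\tau|H|+2T_H\le3T$, which proves (14). For $\tau=1$, remove from $H$ the workers that were never active, as their regret is zero. Then $|H|\le T_H$, which proves (15). ∎

### B. Proofs of Corollaries 1 and 2

Corollary 1 is (14) with $s=1$, since (3) gives $\Gamma\le8kM$.

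For Corollary 2, apply (24) with $s=1$ and $\tau=T_n=S$. On every sample path, the total regret of $H$ is at most $\sqrt{3|H|S(N\ln3+\Gamma)}$. The model $x_t$ is determined before $f_t$ is drawn. Hence, by Jensen's inequality,
$$
\mathbb E\,\mathrm{Reg}_n(x)=\mathbb E\sum_{t:\,n_t=n}\bigl[F_n(x_t)-F_n(x)\bigr]\ge S\,\mathbb E\bigl[F_n(\bar x_n)-F_n(x)\bigr].
$$
Summing over $H$ and dividing by $|H|S$ proves (16). ∎

## Appendix D: Proof of Theorem 2

A *cell* is a pair $(n,i)$ of a worker and a coordinate. Given $J\le T$ cells, assign $S:=\lfloor T/J\rfloor\ge T/(2J)$ slots to each. In a slot of cell $(n,i)$, worker $n$ is active and $f_t(x)=\xi_tx[i]/2$, where the $\xi_t$ are independent uniform signs. The remaining slots have zero loss. Condition (2) holds with $G=1/2$.

Every algorithm has zero expected loss in every slot. For each cell $(n,i)$, let $x^{(n)}[i]\in\{\pm1\}$ minimize the total loss of that cell, and set all other coordinates to zero. Khintchine's inequality gives $\mathbb E|\xi_1+\dots+\xi_S|\ge\sqrt{S/2}$. The expected total regret against this family is therefore at least
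$$
\frac J2\sqrt{\frac S2}\ge\frac14\sqrt{JT}. \tag{25}
$$
Fix a realization of the signs for which the total regret, averaged over the coins of the algorithm, is at least $\sqrt{JT}/4$. We make three choices of cells.

1. Take all $(n,i)$ with $n\le s$, and let $H=\{1,\dots,s\}$. Any $s$ models are $s$-aligned, so the regret is at least $\sqrt{sdT}/4$.
2. If $s\ge2$, take all $(n,i)$ with $i\le s-1$, and let $H$ contain all workers. The models lie in a coordinate subspace of dimension $s-1$. The regret is at least $\sqrt{(s-1)NT}/4\ge\sqrt{sNT}/8$.
3. If $s=1$, take all cells $(n,1)$. The family has at most two distinct members. Split the workers accordingly, and let $H$ be the part with the larger total regret. It has a common model and regret at least $\sqrt{NT}/8$.

The best applicable choice gives regret at least $\sqrt{sT\max\{N,d\}}/8\ge\sqrt{sT(N+d)}/12$. ∎

## Appendix E: Proof of Theorem 3

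Write $S=S(\nu)$ and $\theta:=1/(64\sqrt S)$. Then
$$
2^{-11}\sqrt{Tk(M-1)}=\frac{\theta T}{32},\qquad\theta^2T=\frac{\Delta\nu(M-1)}{2^{12}}\ge2^{10}N. \tag{26}
$$
Suppose a polynomial-time learner has regret $\theta T/32$ for all large $\nu$. We construct an algorithm that contradicts Assumption 2.

### A. The Simulation

Given a Hadamard instance $\mathcal I$, create two workers $(v,+1)$ and $(v,-1)$ for each variable $v$. Create one service for each constraint, with experts indexed by $y\in\mathbb F_2^m$.

Go through the pairs $(j,a)$ with $a\ne0$ in a fixed order. For each pair, draw an independent uniform sign $\beta_{j,a}$, and let worker $(v_{j,a},\beta_{j,a})$ use service $j$ for a block of $S$ slots. In each slot of the block, draw a fresh sign $\xi_t$ with mean $\theta\zeta_{j,a}$, where $\zeta_{j,a}:=\epsilon_{j,a}\beta_{j,a}$. The losses are
$$
\ell_t(y)=\frac{1-\xi_tc_y(a)}2 .
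$$
This sequence has length $T$ and does not depend on the actions of the learner.

If the learner plays $p_t$, its loss is $(1-\gamma_t)/2$, where $\gamma_t:=\xi_t\sum_yp_t(y)c_y(a)\in[-1,1]$. Define the observable statistic
$$
Y:=\sum_{n=1}^N\Bigl[\sum_{t:\,n_t=n}\gamma_t\Bigr]_+\in[0,T].
$$

### B. Nearly Satisfiable Instances

Fix an instance $\mathcal I$ and an assignment $\varphi$ that satisfies at least a fraction $15/16$ of its constraints. For each satisfied constraint $j$, let $y_j$ be as in (18). Choose the other $y_j$ arbitrarily. Let $H$ consist of the workers $(v,\varphi(v))$.

The block $(j,a)$ belongs to a worker in $H$ exactly when $\beta_{j,a}=\varphi(v_{j,a})$, which has probability $1/2$. Given this event, in each slot of the block,
$$
\mathbb E[\xi_tc_{y_j}(a)]=\theta\,\epsilon_{j,a}\varphi(v_{j,a})c_{y_j}(a).
$$
This equals $\theta$ if constraint $j$ is satisfied and is at least $-\theta$ otherwise. Writing $(j_t,a_t)$ for the block of slot $t$, we obtain
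$$
\mathbb E\sum_{t:\,n_t\in H}\xi_tc_{y_{j_t}}(a_t)\ge\frac{\theta T}2\Bigl(\frac{15}{16}-\frac1{16}\Bigr)=\frac{7\theta T}{16}.
$$

The regret of $H$ against $(y_1,\dots,y_k)$ is $\frac12\sum_{t:\,n_t\in H}(\xi_tc_{y_{j_t}}(a_t)-\gamma_t)$. Its expectation is at most $\theta T/32$ for every realization of the input sequence. Since $Y\ge\sum_{t:\,n_t\in H}\gamma_t$,
$$
\mathbb E[Y\mid\mathcal I]\ge\frac{7\theta T}{16}-\frac{\theta T}{16}=\frac{3\theta T}8. \tag{27}
$$

### C. Random Instances

Now let $\mathcal I$ be random. Let $\mathcal F_0$ be generated by all variables $v_{j,a}$, all signs $\beta_{j,a}$ and the coins of the learner. Let $\mathcal F_t$ also contain $\xi_1,\dots,\xi_t$. The sequence of workers is $\mathcal F_0$-measurable, and $p_t$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_0$, the signs $\zeta_{j,a}$ are independent and uniform.

For a slot $t$ of block $(j,a)$, we therefore have
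$$
\bigl|\mathbb E[\gamma_t\mid\mathcal F_{t-1}]\bigr|\le\theta\,\bigl|\mathbb E[\zeta_{j,a}\mid\mathcal F_{t-1}]\bigr|.
$$
Only the earlier signs of the same block carry information on $\zeta_{j,a}$, and there are fewer than $S$ of them. By Bayes' rule, $\mathbb E|\mathbb E[\zeta_{j,a}\mid\mathcal F_{t-1}]|$ equals the total variation distance between their laws under $\zeta_{j,a}=1$ and $\zeta_{j,a}=-1$. Each sign contributes a Kullback–Leibler divergence of $\theta\ln\frac{1+\theta}{1-\theta}\le4\theta^2$. By Pinsker's inequality, the distance is at most $\theta\sqrt{2S}\le1/32$. Hence
$$
\sum_{t=1}^T\mathbb E\bigl|\mathbb E[\gamma_t\mid\mathcal F_{t-1}]\bigr|\le\frac{\theta T}{32}. \tag{28}
$$

The martingale differences $\gamma_t-\mathbb E[\gamma_t\mid\mathcal F_{t-1}]$ have conditional variance at most one. Given $\mathcal F_0$, their sum over the slots of worker $n$ thus has expected absolute value at most $\sqrt{T_n}$. By (26),
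$$
\sum_{n=1}^N\sqrt{T_n}\le\sqrt{NT}\le\frac{\theta T}{32}.
$$
Combining this with (28) gives $\mathbb EY\le\theta T/16$. By Markov's inequality, with probability at least $3/4$ over $\mathcal I$,
$$
\mathbb E[Y\mid\mathcal I]\le\frac{\theta T}4. \tag{29}
$$

### D. The Test

Run the simulation $\mathcal O(\theta^{-2})=\mathcal O(S)$ times independently on $\mathcal I$. By Hoeffding's inequality, the average of $Y$ differs from $\mathbb E[Y\mid\mathcal I]$ by less than $\theta T/16$ with probability at least $0.99$. Accept if the average is at least $5\theta T/16$.

By (27), every nearly satisfiable instance is accepted with probability at least $0.99$. By (29), a random instance is rejected with probability at least $0.99\cdot3/4>2/3$. The test runs in polynomial time, which contradicts Assumption 2. ∎
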